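# Stability, Degeneracy and Integrability in Positive Definite Game Dynamics

Claude

*Autonomous unpublished manuscript*

**Abstract**

Hopkins (1995) stated that, in a symmetric matrix game, each regular evolutionarily stable strategy (ESS) is asymptotically stable under each positive definite dynamic $\dot x=Q(x)Ax$. We determine exactly which states have this property. They must satisfy an explicit weakening of the ESS conditions. In addition, either at most two strategies are unused or the payoff one-form of the game is integrable. Regularity plays no part, and the original statement turns out to be false: with four strategies, even a strictly dominant strategy can be unstable. We then show that under a first-order nondegeneracy condition on $Q$, met by an open and dense set of these dynamics, every ESS is asymptotically stable, whether regular or not. Under that condition, convergence is exponential if no unused best reply is initially present, and exactly of order $1/t$ otherwise.

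*Journal of Economic Literature* classification numbers: C72, C73, D83.

Keywords: Games, Learning, Evolution, Positive Definite Dynamics, Integrability.

## 1 Introduction

We rarely know the rule by which a population adapts, so a stability result is most useful when it holds for many rules at once. Hopkins (1995) observed that several models of evolution and of aggregate learning take the form $\dot x=QAx$, where $Ax$ is the vector of payoffs and $Q$ is symmetric and positive definite in a suitable sense. His main result, Proposition 5, asserts that a regular ESS attracts nearby states under every dynamic of this form. Regular means that no strategy outside the support is a best reply.

For fully mixed equilibria the matter is well understood. Stability of an ESS goes back to Hines (1980) and Hofbauer and Sigmund (1990). The matrices that remain stable under every positive definite multiplier were characterised by Carlson (1968); see also Cressman and Hines (1984), and Mahesh et al. (2026) for a recent application to unconstrained games.

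On the boundary of the simplex, later work has relied on other kinds of structure. Cressman (1997) studies monotone selection dynamics. Sandholm (2010) treats regular ESSs under impartial pairwise comparison, separable excess payoff and best response dynamics. Sandholm (2014) proves that strict equilibria are stable when the correlation between growth rates and payoffs is bounded away from zero. Closest to this paper, Mertikopoulos and Sandholm (2018, Theorem 7.4) prove that every ESS is asymptotically stable when the metric defining the dynamic is the Hessian of a convex function. They allow nonlinear payoffs, which we do not, but the Hessian property is a strong restriction on $Q$.

We obtain two main results. Both use a condition on payoffs that we call *two-stage stability*. It is satisfied by every ESS and by some other equilibria.

The first, Proposition 1, requires neither regularity nor a Hessian metric. Suppose that, for each unused strategy $i$, the entry $Q_{ii}$ vanishes only to first order in $x_i$. Then every two-stage stable state is asymptotically stable, and we find the rate of convergence. A single open and dense set of dynamics therefore stabilises every ESS of every matrix game with a given number of strategies.

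The second, Proposition 2, places no additional condition on $Q$. A state is asymptotically stable under all positive definite dynamics *if and only if* it is two-stage stable and either at most two strategies are unused or the one-form $\omega=Ax\cdot dx$ satisfies $\omega\wedge d\omega=0$. This contains every case in which Hopkins's conclusion holds for the whole class, and adds equilibria that are not regular or not ESSs. It also shows that his proposition cannot hold as stated. The obstruction is familiar from consumer theory, where a nonintegrable one-form admits closed paths of continual improvement, or Ville cycles (Hurwicz and Richter, 1979). We show that such cycles can be made orbits of a smooth positive definite dynamic arbitrarily near an equilibrium.

## 2 Games and Dynamics

A single population plays a game with $n\times n$ payoff matrix $A$. Its state $x$ lies in the simplex $S_n$, and $u=(1,\dots,1)$. A Nash equilibrium $q$ is an *ESS* if $q\cdot Ax>x\cdot Ax$ for each best reply $x\ne q$ to $q$. Stability is always relative to $S_n$.

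**Definition:** The system
$$\dot x=Q(x)Ax \tag{1}$$
is a *positive definite dynamic* if

1. $Q$ is the restriction to $S_n$ of a $C^1$ matrix function,
2. $Q_{ij}(x)=0$ whenever $x_i=0$,
3. $Q(x)u=0$,
4. $v\cdot Q(x)v>0$ unless $v$ is constant on the support of $x$,
5. $Q(x)$ is symmetric.

These are Hopkins's conditions, with the fourth read on each face relative to that face. The replicator matrix $Q^R=\operatorname{diag}(x)-xx^\top$ satisfies them. Solutions of (1) keep their support. Moreover $Ax\cdot\dot x\ge0$, with equality exactly at the rest points, which are the states where all strategies present earn the same payoff.

Fix a state $q$ with $m+1$ strategies in its support, and call the other $k=n-m-1$ strategies *unused*. Choose $r$ in the support and put
$$\xi=(x_i-q_i)_{i\ne r}=(z,y),\qquad \pi=\big((Ax)_i-(Ax)_r\big)_{i\ne r}=(\alpha,\beta).$$
Here $z,\alpha\in\mathbf R^m$ refer to the support and $y,\beta\in\mathbf R^k$ to the unused strategies. Near $q$ the simplex is the set $y\ge0$. If $M$ is $Q$ without row and column $r$, then (1) becomes
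$$\dot\xi=M(\xi)\pi(\xi).$$

Let $D=\operatorname{diag}(1,\dots,1,y_1,\dots,y_k)$. Near $q$, the five conditions say precisely that
$$M\text{ is }C^1,\text{ symmetric and positive semi-definite, with }\ker M=\ker D. \tag{2}$$
Conversely, an $M$ satisfying (2) for $y\ge0$ agrees, on a fixed small ball about $q$, with a positive definite dynamic of the same smoothness. To see this, restore row and column $r$ using $Qu=0$, and interpolate with $Q^R$ outside the ball by a smooth cut-off. Our local constructions take place inside this ball.

If $q$ is a Nash equilibrium, then
$$\alpha=Ez+Fy,\qquad \beta=-\lambda+Gz+Hy$$
for constant matrices $E,F,G,H$ and a vector $\lambda\ge0$. The unused best replies form the set $T=\{i:\lambda_i=0\}$. When $E$ is nonsingular, put $L=-E^{-1}F$, $B=H+GL$ and $w=z-Ly$. Then
$$\alpha=Ew,\qquad \beta=-\lambda+By+Gw. \tag{3}$$

**Definition:** A Nash equilibrium $q$ is *two-stage stable* if

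**(S1)** $E$ is nonsingular, $E+E^\top$ is negative semi-definite, and $a\cdot Eb=0$ for all $a,b\in\ker(E+E^\top)$;

**(S2)** $y\cdot By<0$ for every nonzero $y\ge0$ supported in $T$.

The first condition says that the incumbent strategies, left alone, return to equal payoffs. The second says that a group of unused best replies does worse than the incumbents once the incumbents have adjusted to its presence, that is, once $w=0$. Condition (S1) is vacuous if $q$ is pure, and (S2) is vacuous if $T$ is empty.

The first lemma is the real form of Carlson's (1968) criterion. We include a proof for completeness.

**Lemma 1** *Condition (S1) holds if and only if, for every symmetric positive definite $P$, all eigenvalues of $PE$ have negative real part.*

**Proof:** Assume (S1), and let $PEv=\mu v$ with $v\ne0$ complex. Then $v^*Ev=\mu\,v^*P^{-1}v$, so $\operatorname{Re}\mu\le0$. If $\operatorname{Re}\mu=0$, the real and imaginary parts of $v$ lie in $\ker(E+E^\top)$. Hence $v^*Ev=0$ and $\mu=0$, contradicting nonsingularity.

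For the converse, nonsingularity is clearly necessary. If $U,V$ are matrices with $V^\top U$ symmetric positive definite, then
$$P=V(V^\top U)^{-1}V^\top+I-U(U^\top U)^{-1}U^\top$$
is symmetric positive definite and $PU=V$. If $a\cdot Ea>0$ for some $a$, take $U=Ea$ and $V=a$. Then $PE$ has eigenvalue $1$. If $a,b\in\ker(E+E^\top)$ and $a\cdot Eb\ne0$, rescale so that $a\cdot Eb=1$, and take $U=[Eb,\,-Ea]$ and $V=[a,\,b]$. Then $V^\top U=I$, and $PE$ has eigenvalues $\pm i$. □

Throughout, write $\rho=\lambda\cdot y+|y|^2$. The letters $c$ and $C$, without subscripts, denote positive constants that may change from line to line.

**Lemma 2** *Every ESS is two-stage stable. A two-stage stable state is an isolated rest point, and there is $\kappa>0$ such that for all small $y\ge0$,*
$$-\lambda\cdot y+y\cdot By\le-\kappa\rho. \tag{4}$$

**Proof:** At an ESS, $\xi\cdot\pi=(x-q)\cdot Ax<0$ for all small $\xi\ne0$ with $y\ge0$ and $\lambda\cdot y=0$. Taking $y=0$ shows that $E+E^\top$ is negative definite, which gives (S1). Taking $z=Ly$ gives (S2).

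Now let $q$ be two-stage stable, and let $y'$ be the part of $y$ supported in $T$. Since $|y-y'|=O(\lambda\cdot y)$, replacing $y$ by $y'$ changes both $y\cdot By$ and $|y|^2$ by $O(|y|\,\lambda\cdot y)$. By (S2) and compactness, $y'\cdot By'\le-c|y'|^2$. This proves (4). At a rest point near $q$ we have $\alpha=0$ and $y\cdot\beta=0$, so (3) and (4) force $w=0$ and $y=0$. □

## 3 An Unstable Dominant Strategy

An example shows why something must be added to the five conditions. Append a strictly dominant strategy to rock-scissors-paper:
$$A=\begin{pmatrix}0&1&-1&0\\-1&0&1&0\\1&-1&0&0\\2&2&2&2\end{pmatrix}. \tag{5}$$
The state $q=(0,0,0,1)$ is a strict equilibrium, and hence a regular ESS. Let $Z$ be the upper left $3\times3$ block and $y=(x_1,x_2,x_3)$. Put
$$s=\sum_{i\le3}y_i,\qquad e(y)=\sum_{i\le3}y_i(Zy)_i^2,$$
and define $v\in\mathbf R^4$ by
$$v_i=y_i\big(3s(Zy)_i+e(y)\big)\quad(i\le3),\qquad v_4=-s\,e(y).$$
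Since $y\cdot Zy=0$, we have $v\cdot u=0$ and $v\cdot Ax=s\,e(y)$. The polynomial matrix
$$Q=x_4\,vv^\top+s^8Q^R$$
satisfies all five conditions. For the fourth, note that $s>0$ except at $q$, where the condition is vacuous.

For $i\le3$ the dynamic is
$$\dot y_i=(1-s)\,s\,e(y)\,v_i+s^8y_i\big[(Zy)_i-2(1-s)\big].$$
Let $p=y/s$. Then $\dot p_i$ equals $p_i(Zp)_i$ times a factor independent of $i$. The columns of $Z$ sum to zero, so $p_1p_2p_3$ is constant along solutions. Since $e(y)=s^3e(p)$, summing the three equations gives
$$\dot s=(1-s)\,s^8\,\big(e(p)^2-2s\big).$$
On the compact curve $p_1p_2p_3=1/32$ we have $Zp\ne0$, and so $e(p)\ge e_0>0$. A solution starting with $p$ on this curve and $s>0$ arbitrarily small must therefore reach $s=e_0^2/4$. Thus $q$ is not even Lyapunov stable.

The step that fails in the proof of Hopkins's Proposition 5 is the approximation of $\lambda\cdot\dot y$ by the negative of the quadratic form of $Q$ at $\lambda$. That form is positive, but the five conditions do not make it large enough to dominate the neglected term.

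## 4 Nondegenerate Dynamics

For each unused strategy $i$, let $c_i=\partial M_{ii}/\partial y_i\,(0)$. Equivalently, $c_i$ is the limit of $Q_{ii}(x)/x_i$ as $x\to q$, so $c_i\ge0$.

**Definition:** A positive definite dynamic is *nondegenerate at $q$* if $c_i>0$ for every unused $i$.

For the replicator dynamic, $c_i=1$. More generally, take $Q_{ij}=-x_ix_jr_{ij}(x)$ for $i\ne j$, with arbitrary $C^1$ imitation rates $r_{ij}=r_{ji}>0$. This dynamic is nondegenerate at every state. In Section 3, by contrast, every $c_i$ is zero.

**Lemma 3** *Let $q$ be two-stage stable, and let $P$ be the upper left $m\times m$ block of $M(0)$. For any positive definite dynamic, as $\xi\to0$ with $y\ge0$,*
$$\dot y_i=y_i\big(-c_i\lambda_i+o(1)\big), \tag{6}$$
$$\dot w=PEw+o(|w|)+O(\rho). \tag{7}$$
*If the dynamic is nondegenerate at $q$, then also*
$$\sum_i\dot y_i/c_i=-\lambda\cdot y+y\cdot By+o(\rho)+O(|y||w|). \tag{8}$$

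**Proof:** Let $i$ be unused. The entry $M_{ij}=M_{ji}$ vanishes when $y_i=0$, so the mean value theorem gives
$$M_{ij}=M_{ji}=y_i\Big(\frac{\partial M_{ij}}{\partial y_i}(0)+o(1)\Big).$$
For $j=i$ the derivative is $c_i$. For any other unused $j$ it is zero, because $y_j=0$, and hence $M_{ij}=0$, along the $y_i$-axis. Since $\pi(0)=(0,-\lambda)$, reading this expansion along row $i$ gives (6).

Now read it down the columns. By (3), $\sum_iy_i|\beta_i|=O(\rho+|y||w|)$. Therefore
$$\dot z=(P+o(1))Ew+O(\rho+|y||w|),\qquad \dot y=O(\rho+|y||w|),$$
which gives (7). In the nondegenerate case,
$$\sum_j\dot y_j/c_j=\sum_iy_i\beta_i(1+o(1))+O(|y||w|),$$
and substituting (3) gives (8). □

The matrix $P$ is positive definite. By Lemma 1 and Lyapunov's theorem, there is an inner product, with norm $|\cdot|_*$, in which $\langle w,PEw\rangle_*\le-c|w|_*^2$. By (7), there is $\nu>0$ such that near $q$
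$$\frac{d}{dt}|w|_*^2\le-2\nu|w|_*^2+C|w|_*\,\rho. \tag{9}$$

**Proposition 1** *Let $q$ be any ESS, or more generally any two-stage stable state. Then $q$ is asymptotically stable under every positive definite dynamic that is nondegenerate at $q$. For a solution of such a dynamic converging to $q$:*

*(a) if $x_i(0)=0$ for all $i\in T$, in particular if $T$ is empty, convergence is exponential;*

*(b) otherwise, $c/t\le|x(t)-q|\le C/t$ for all large $t$.*

**Proof:** Let
$$V=\sum_iy_i/c_i+N|w|_*^2,$$
which is positive on $y\ge0$ except at $\xi=0$. By (4), (8) and (9), near $q$,
$$\dot V\le-\frac\kappa2\rho+C|y||w|_*-2N\nu|w|_*^2+NC|w|_*\,\rho.$$
We have $C|y||w|_*\le\frac\kappa8\rho+\frac{2C^2}\kappa|w|_*^2$. Choose $N$ with $N\nu\ge2C^2/\kappa$, and then a neighbourhood on which $NC|w|_*\le\kappa/8$. On that neighbourhood
$$\dot V\le-\frac\kappa4\rho-N\nu|w|_*^2,$$
which proves asymptotic stability.

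In case (a), the solution stays in a face on which $\rho\ge c\sum_iy_i$. Hence $\dot V\le-cV$ eventually, and convergence is exponential.

In case (b), let $s=\sum_{i\in T}y_i/c_i>0$. By (6), $\dot s=o(s)$, so $s$ decays more slowly than any exponential. Each $y_i$ with $i\notin T$ decays exponentially, again by (6). Thus $\lambda\cdot y=o(s^2)$, the norm $|y|$ is of exact order $s$, and $\rho$ is of exact order $s^2$.

By (9), $\frac d{dt}|w|_*^2\le-\nu|w|_*^2+Cs^4$. The ratio $R=|w|_*^2/s^4$ therefore satisfies $\dot R\le-(\nu-o(1))R+C$, so it is bounded and $w=O(s^2)$. The terms with $i\notin T$ on the left of (8) are $O(\lambda\cdot y)$ by (6). Consequently
$$\dot s=y\cdot By+o(s^2).$$
By (4), this lies between $-Cs^2$ and $-cs^2$ for large $t$. So the derivative of $1/s$ lies between two positive constants. Since $|\xi|$ is of exact order $s$, (b) follows. □

A similar division between geometric and $1/t$ rates was found for entropic mirror descent by Azizian et al. (2022).

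**Corollary 1** *For each $n$, there is a set of positive definite matrix functions $Q$, open and dense in the $C^1$ topology, under which every ESS of every $n\times n$ game is asymptotically stable.*

**Proof:** Take those $Q$ that are nondegenerate at every state. The number $c_i$ is the derivative of $Q_{ii}$ at $q$ in the direction from $q$ to the $i$th vertex. It is a continuous function of $q$ on the compact face $q_i=0$, so its positivity there is an open condition on $Q$. Replacing $Q$ by $Q+\varepsilon Q^R$ adds $\varepsilon$ to every $c_i$, which gives density. □

## 5 Stability under All Positive Definite Dynamics

Let $\omega=Ax\cdot dx=\pi\cdot d\xi$, a one-form on the hyperplane containing $S_n$. It is positive on the velocity of every nonconstant solution of (1).

**Definition:** The game is *integrable* if $\omega\wedge d\omega=0$. Explicitly, writing $A'=A-A^\top$,
$$(v_1\cdot Ax)(v_2\cdot A'v_3)+(v_2\cdot Ax)(v_3\cdot A'v_1)+(v_3\cdot Ax)(v_1\cdot A'v_2)=0 \tag{10}$$
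for all $x\in S_n$ and all $v_1,v_2,v_3$ orthogonal to $u$.

It suffices to check (10) at the vertices and on a basis, so this is a finite set of quadratic equations in $A$. Potential games, for which $d\omega=0$, are integrable, as are all games with $n\le3$. The game (5) is not. Hence for each $n\ge4$ the integrable games form a proper algebraic subset.

Without nondegeneracy the function $V$ above is unavailable. We use instead a classical criterion associated with Zubov.

**Lemma 4** *Suppose that the only solution remaining in some neighbourhood of a rest point $q$ for all $t\le0$ is $q$ itself. Then $q$ is asymptotically stable.*

**Proof:** If $q$ were unstable, solutions starting arbitrarily close to $q$ would leave some small closed ball contained in that neighbourhood. Their first exit times would tend to infinity. A limit of the exit points would differ from $q$ and have its whole past in the ball, a contradiction. So $q$ is stable. The forward limit set of a nearby solution is then an invariant subset of the neighbourhood, and must be $\{q\}$. □

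**Lemma 5** *Let $q$ be two-stage stable. If $k\le2$ or the game is integrable, then $q$ is asymptotically stable under every positive definite dynamic.*

**Proof:** Let $\xi(t)$ remain in a sufficiently small neighbourhood of $0$ for all $t\le0$. By Lemma 4 it is enough to show that $\xi\equiv0$.

*Reduction to a centre manifold.* If $c_i\lambda_i>0$, then (6) gives $\dot y_i\le-cy_i$, and boundedness in the past forces $y_i\equiv0$. Delete all such strategies. The hypotheses pass to the remaining face, so we may assume that $c_i\lambda_i=0$ for every unused $i$.

Write the vector field, extended in a $C^1$ manner to a full neighbourhood of $0$, as $\dot w=X_1(w,y)$, $\dot y=X_2(w,y)$. By (6) and (7), its linearisation is
$$\dot w=PEw+Wy,\qquad \dot y=0,$$
where $|Wy|\le C\lambda\cdot y$ for $y\ge0$.

The centre manifold theorem states that, at a zero, a $C^1$ vector field has a locally invariant $C^1$ manifold tangent to the centre subspace (Vanderbauwhede, 1989). Here the manifold is a graph $w=h(y)$ with
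$$h(0)=0,\qquad h'(0)=-(PE)^{-1}W,\qquad X_1(h(y),y)=h'(y)X_2(h(y),y).$$
For $\zeta=w-h(y)$, the last identity gives
$$\dot\zeta=\big[X_1(w,y)-X_1(h(y),y)\big]-h'(y)\big[X_2(w,y)-X_2(h(y),y)\big]=(PE+o(1))\zeta.$$
So $|\zeta|_*$ decays exponentially in forward time, and boundedness in the past forces $\zeta\equiv0$.

Let $\iota(y)=(Ly+h(y),y)$ parametrise the manifold in the coordinates $(z,y)$. Our solution satisfies the $C^1$ equation $\dot y=Y(y)$, where $Y(y)=X_2(h(y),y)$. The pull-back of $\omega$ by $\iota$ is $\sigma(y)\cdot dy$, where $\sigma$ is continuous and, by (3),
$$\sigma(y)=-\lambda+By+O(|h(y)|).$$
For $y\ge0$ we have $h(y)=O(\lambda\cdot y)+o(|y|)$. Let $\Delta=\{y\ge0:\sum_iy_i\le\delta\}$, with $\delta$ small. By Lemma 2, on $\Delta\setminus\{0\}$,
$$\sigma\cdot y\le-\frac\kappa2\rho,\qquad \sigma\cdot Y=\pi\cdot M\pi>0. \tag{11}$$
It remains to exclude a nonzero solution of $\dot y=Y(y)$ whose past lies in $\Delta$.

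*Case 1: $k\le1$.* For $k=0$ there is nothing to prove. For $k=1$, (11) gives $Y<0$ on $(0,\delta]$, so every nonzero solution leaves $\Delta$ in backward time.

*Case 2: $k=2$.* Label the unused strategies so that $\lambda_1\le\lambda_2$, and write $y=s(1-\theta,\theta)$ with $0<s\le\delta$ and $0\le\theta\le1$. Then $\sigma\cdot dy=-a\,ds+b\,d\theta$, where
$$a=-\frac{\sigma\cdot y}{s}\ge c(\lambda_2\theta+s),\qquad b=s(\sigma_2-\sigma_1)=s\big(\lambda_1-\lambda_2+O(s)\big).$$
The continuous function $f(s,\theta)=b/a$ therefore satisfies $f\le Cs$ everywhere, and $f\ge-Cs/\theta$ for $\theta>0$.

By Peano's theorem, the problem $\varphi'=f(\varphi,\theta)$, $\varphi(0)=\varepsilon$, has a local solution. For small $\varepsilon>0$, the upper bound on $f$ keeps $\varphi\le\varepsilon e^C<\delta$. The lower bound prevents $\varphi$ from tending to zero at any $\theta>0$. So $\varphi$ extends to a positive solution on $[0,1]$. Wherever a solution of $\dot y=Y(y)$ meets the curve $s=\varphi(\theta)$,
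$$\frac d{dt}\big(s-\varphi(\theta)\big)=-\frac{\sigma\cdot Y}{a}<0.$$
A solution that is once below this curve thus stays below it.

Now take a solution with past in $\Delta$. By the Poincaré–Bendixson theorem, its backward limit set contains a zero of $Y$ or is a periodic orbit. A periodic orbit would enclose a zero of $Y$ in the interior of $\Delta$, contrary to (11). So the limit set contains $0$. For every small $\varepsilon$, the solution was therefore below the corresponding curve at some negative time. Hence $s(0)\le\varepsilon e^C$ for every small $\varepsilon$, and $y(0)=0$.

*Case 3: the game is integrable.* We construct a continuous function $\Phi$ on $\Delta$, positive except at $\Phi(0)=0$, such that $\nabla\Phi=-\mu\sigma$ on $\Delta\setminus\{0\}$ for some continuous $\mu>0$. This suffices. The past of a nonzero solution would lie in the compact set $\{\Phi\ge\Phi(y(0))\}$, where $\dot\Phi\le-c$ by (11), and $\Phi$ would be unbounded.

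If $\lambda\ne0$, then $\omega$ does not vanish at $0$. Frobenius's theorem gives smooth functions $\Psi$ and $\mu>0$ near $0$ with $d\Psi=-\mu\omega$ and $\Psi(0)=0$. Take $\Phi=\Psi\circ\iota$. By (11) it increases strictly along rays from the origin, so it is positive.

If $\lambda=0$, the coefficients of $\omega$ are linear in $\xi$. Let $\psi=\xi\cdot\pi$, the contraction of $\omega$ with the radial vector field. By Cartan's formula, the contraction of $d\omega$ with that field is $2\omega-d\psi$. Contracting the identity $\omega\wedge d\omega=0$ therefore gives
$$\psi\,d\omega-d\psi\wedge\omega=0.$$
Thus $\omega/\psi$ is closed wherever $\psi\ne0$. On $\Delta$ we have $\psi(\iota(y))=y\cdot By+o(|y|^2)$, which lies between $-C|y|^2$ and $-c|y|^2$. The set $\Delta\setminus\{0\}$ is convex. Integrating $\omega/\psi$ along the images under $\iota$ of paths in this set therefore defines a single-valued function $\Theta$ with $\nabla\Theta=\sigma/(\psi\circ\iota)$. By (11), $y\cdot\nabla\Theta\ge c$, so $\Theta\to-\infty$ as $y\to0$. Take $\Phi=e^\Theta$, with $\Phi(0)=0$. □

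For the converse, we need a way of turning paths along which $\omega$ is positive into orbits.

**Lemma 6** *Let $J$ be a set of unused strategies. Let $\Gamma$ be a smooth embedded one-dimensional manifold near $q$, possibly disconnected or with endpoints, on which $y_i>0$ for $i\in J$ and $y_i=0$ otherwise. Suppose that*

*(i) $0\notin\Gamma$ and $\Gamma\cup\{0\}$ is compact;*

*(ii) $\Gamma$ has a smooth tangent field $\tau$ with $\pi\cdot\tau>0$;*

*(iii) $\alpha+K\beta=0$ on $\Gamma$, for a smooth $m\times k$ matrix function $K(y)$ whose $i$th column vanishes when $y_i=0$.*

*Then there is a $C^\infty$ positive definite dynamic whose velocity on $\Gamma$ is a positive multiple of $\tau$.*

**Proof:** Extend $\tau$ smoothly to an open neighbourhood $O$ of $\Gamma$ in $\mathbf R^{n-1}\setminus\{0\}$, keeping $\tau_i=0$ for unused $i\notin J$. On $\Gamma$, the vector $\tau$ lies in the range of $D$, so (ii) implies $\pi\cdot D\pi>0$. Shrink $O$ so that $\pi\cdot\tau$, $\pi\cdot D\pi$ and the $y_i$ with $i\in J$ are positive on it. On $O$ define
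$$R_1=\tau\tau^\top+D-\frac{(D\pi)(D\pi)^\top}{\pi\cdot D\pi}.$$
Then $R_1\pi=(\pi\cdot\tau)\tau$.

For $y\ge0$, the Cauchy–Schwarz inequality shows that $v\cdot R_1v\ge0$, with equality exactly when $\tau\cdot v=0$ and $D(v-t\pi)=0$ for some scalar $t$. Since $\tau$ lies in the range of $D$, these equations give $t\,\tau\cdot\pi=0$, and so $t=0$. Hence $\ker R_1=\ker D$.

By (i), $\Gamma$ is closed in $\mathbf R^{n-1}\setminus\{0\}$. On that punctured space choose a smooth $\chi$ with values in $[0,1]$, supported in $O$ and equal to $1$ on $\Gamma$. Put $R=\chi R_1+(1-\chi)D$.

There is a function $\eta>0$ on the punctured space such that $\eta R$ extends smoothly by zero at the origin. To construct it, take a locally finite partition of unity $(\eta_j)$ with compact supports. Let $\eta=\sum_j\varepsilon_j\eta_j$, with $\varepsilon_j>0$ so small that $\varepsilon_j\eta_jR$ has $C^j$ norm at most $2^{-j}$.

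Finally, set
$$M=[\,I\ \ K\,]^\top[\,I\ \ K\,]+\eta R.$$
The first term is positive semi-definite and annihilates $\ker D$. So (2) holds away from the origin. It also holds at the origin, where $K=0$ and $M=D$. On $\Gamma$, (iii) gives $M\pi=\eta(\pi\cdot\tau)\tau$. □

We can now give the characterisation.

**Proposition 2** *A state $q$ is asymptotically stable under every positive definite dynamic if and only if*

*(a) $q$ is two-stage stable, and*

*(b) at most two strategies are unused at $q$, or the game is integrable.*

*If (a) or (b) fails, asymptotic stability fails for some $C^\infty$ positive definite dynamic. If (a) holds and (b) fails, this dynamic can be chosen to have interior periodic orbits in every neighbourhood of $q$.*

**Proof:** Sufficiency is Lemma 5. We take the possible failures in turn.

*The state is not a Nash equilibrium.* Some strategy earns more than the average throughout a neighbourhood of $q$. Under the replicator dynamic its share grows exponentially along interior solutions while they remain there, so $q$ is not asymptotically stable.

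*Condition (S1) fails.* By Lemma 1, there is a symmetric positive definite $P$ such that $PE$ has an eigenvalue with nonnegative real part. Take $M$ block diagonal, with blocks $P$ and $\operatorname{diag}(y)$. On the invariant face $y=0$ the dynamic near $q$ is the linear system $\dot z=PEz$, which is not asymptotically stable.

*Condition (S1) holds and (S2) fails.* Take a nonzero $\bar y\ge0$ with support $J\subseteq T$ and $\bar y\cdot B\bar y\ge0$. Let $b$ agree with $B\bar y$ on $J$ and vanish elsewhere. If $b=0$, then $(tL\bar y,t\bar y)$ is a rest point of every positive definite dynamic for all small $t>0$, and we are done.

Otherwise put $y(t)=t\bar y+t^lb$ and $\gamma(t)=(Ly(t),y(t))$, where $l\ge2$ is an integer with $l|b|^2+\bar y\cdot Bb>0$. On this curve $\alpha=0$, and
$$\pi\cdot\gamma'(t)=t\,\bar y\cdot B\bar y+t^l\big(l|b|^2+\bar y\cdot Bb\big)+l\,t^{2l-1}\,b\cdot Bb.$$
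For small $t_0$ this is positive on $(0,t_0]$, and $\gamma((0,t_0])$ is an embedded arc on which $y$ has support $J$. Apply Lemma 6 with $K=0$. Solutions starting arbitrarily close to $q$ reach $\gamma(t_0)$, so $q$ is unstable.

*Condition (a) holds, $k\ge3$, and the game is not integrable.* For an affine map $g:\mathbf R^k\to\mathbf R^m$, let $\omega_g$ be the pull-back of $\omega$ by $y\mapsto(g(y),y)$. The coefficients of $\omega_g\wedge d\omega_g$ at $y$ are polynomials in $y$ and the coefficients of $g$.

These polynomials are not all zero. Choose a point and three vectors on which $\omega\wedge d\omega\ne0$. Since $k\ge3$, a small perturbation makes the $y$-components of the vectors linearly independent. Some affine graph then passes through the point and contains all three directions. It follows that the pairs $(y,g)$ at which $\omega_g\wedge d\omega_g\ne0$ are dense.

Choose small disjoint closed balls $O_j$ in the open positive orthant of $\mathbf R^k$, converging to $0$. By (4), $\beta(Ly,y)\ne0$ on each of them. Let $\chi_j$ be a smooth function supported in $O_j$ and equal to $1$ on a smaller open ball $O_j'$. For an affine map $g_j$ close to $L$, define
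$$K_j(y)=-\chi_j(y)\,\frac{\alpha\beta^\top}{|\beta|^2},$$
with $\alpha$ and $\beta$ evaluated at $(g_j(y),y)$. Since $\alpha(Ly,y)=0$, the function $K_j$ tends to zero with all its derivatives as $g_j\to L$. By density, we may therefore choose $y^j\in O_j'$ and $g_j$ such that

- $\omega_{g_j}\wedge d\omega_{g_j}\ne0$ at $y^j$;
- $K_j$ has $C^j$ norm at most $2^{-j}$;
- $|g_j(y)-Ly|\le|y|$ on $O_j$.

On a suitable three-dimensional affine subspace through $y^j$, the form $\omega_{g_j}$ is a contact form near $y^j$. Darboux's theorem (Geiges, 2008, Theorem 2.5.1) says that such a form can be written, in local coordinates centred at $y^j$, as $dt_3+t_1\,dt_2$. Replacing the coordinate $t_3$ by $t_3+t_1t_2/2$ puts it in the form
$$dt_3+\tfrac12(t_1\,dt_2-t_2\,dt_1).$$
This is strictly positive along the circle $t_3=0$, $t_1^2+t_2^2=\varepsilon^2$, traversed anticlockwise. Take the circle small enough to lie in $O_j'$, and let $\Gamma_j$ be its lift to the graph of $g_j$.

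The curves $\Gamma_j$ are disjoint, lie in the interior of the simplex, and converge to $q$. The sum $K=\sum_jK_j$ is smooth and vanishes on the boundary of the orthant, and $\alpha+K\beta=0$ on each $\Gamma_j$. Apply Lemma 6 to $\Gamma=\bigcup_j\Gamma_j$, with $J$ the set of all unused strategies. Every $\Gamma_j$ is a periodic orbit of the resulting dynamic. □

**Corollary 2** *An ESS, regular or not, is asymptotically stable under all positive definite dynamics if and only if it has at most two unused strategies or the game is integrable. This includes every ESS when $n\le3$, and every ESS that is not pure when $n=4$. For $n\ge4$, outside a proper algebraic set of games, it includes no strict equilibrium.*

**An Example.** Proposition 2 also covers equilibria that are not ESSs. Take
$$A=\begin{pmatrix}-1&1&7\\0&0&0\\0&0&-2\end{pmatrix},\qquad q=(\tfrac12,\tfrac12,0).$$
All strategies are best replies to $q$. With $r=2$ we find $E=B=-2$, so $q$ is asymptotically stable under every positive definite dynamic. Yet $x=(\frac34,0,\frac14)$ earns $x\cdot Ax=\frac58$, which exceeds $q\cdot Ax=\frac12$.

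Finally, the matrices that Hopkins derives from fictitious play and from gradient learning have nonpositive off-diagonal entries. At a regular ESS, this sign pattern can take the place of nondegeneracy.

**Proposition 3** *Let $q$ be two-stage stable with $T$ empty. Then $q$ is asymptotically stable under every positive definite dynamic with $Q_{ij}\le0$ for all $i\ne j$.*

**Proof:** Let $v$ be the indicator vector of the unused strategies. By Conditions 3 and 5, near $q$,
$$v\cdot\dot x=\sum_{i\text{ unused}}\ \sum_{j:\,q_j>0}(-Q_{ij})\big[(Ax)_i-(Ax)_j\big]\le-c\,v\cdot Qv.$$
By Condition 4, the right side is negative whenever $y\ne0$. Consider a solution whose past lies in a small compact neighbourhood of $q$. If $y(0)\ne0$, then throughout the past $v\cdot x(t)\ge v\cdot x(0)>0$. By compactness, $v\cdot\dot x$ is then bounded above by a negative constant for all $t\le0$, which is impossible. So $y\equiv0$, and (9) forces $w\equiv0$. Lemma 4 applies. □

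## 6 Conclusion

The claim that an ESS is robust to the choice of adaptive process has two precise forms. If degenerate dynamics are set aside, it holds for every ESS, and unused best replies only slow convergence. If all positive definite dynamics are admitted, it depends on the number of unused strategies. Two leave too little room for a cycle of improvement. Three are enough, unless the game is integrable.

These results are local, and concern matrix games played by one population. They also take $Q$ to be a function of $x$, as does the proof of Hopkins's Proposition 5. Learning models in which $Q$ depends on further features of the distribution of beliefs require a separate argument.
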